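\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathcal D}
\newcommand{\AAA}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\TD}{\mathrm{TD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Efficient local inference on every sparse design for the concave signed $\beta$-model and other attractive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the signed $\beta$-model when outcomes are recorded on a known set of pairs with bounded average degree. Suppose that the negative-edge parameters are at most $1/3$, which makes the log-likelihood concave, and that the statuses are independent with known priors having slightly more than two moments. We prove that on every such design the posterior based on data within distance $k$ of a node attains the Bayes risk of the whole network up to $O(k^{-1/2})$. The risk is the squared error for bounded monotone functions of status, averaged over nodes. The priors may be multimodal, the graph may have hubs and short cycles, and the signal need not be weak. The theorem extends to supermodular Lipschitz log-likelihoods, including the Rasch, Bradley--Terry and Plackett--Luce models. It fails for some monotone links that are not log-concave. When the in-statuses share a prior, we obtain node comparisons with asymptotic control of the Bayesian false discovery rate and nearly maximal power. For bounded fixed statuses assigned to nodes at random, and under mild degree conditions, a data-driven local estimate asymptotically matches an oracle that knows the lists of statuses.
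\end{abstract}

\section{Introduction}

A directed signed network records whether one individual endorses or opposes another, and a basic use of such data is to rank the individuals. For networks with one kind of edge, the standard tools are the $\beta$-model \citep{cds} and its directed version \citep{ylz}. \cite{zw} introduced a signed version in which every node has an in-status and an out-status. They showed that a single update of a degree-based estimate is efficient, and they used it to compare nodes. Their theory requires expected degrees of order at least $n^{19/20}$, and they left extremely sparse networks as an open problem.

When the average degree is bounded, a typical status cannot be estimated consistently, and efficiency has to mean the smallest average risk. The benchmark is then the posterior given the whole network. It is an integral over $2n$ variables, because the meaning of an edge depends on the status of its sender, which depends in turn on that sender's other edges. The question is whether a bounded amount of data and computation per node can match this benchmark. In related problems it cannot. For hidden communities and for synchronization on sparse random graphs, an exhaustive search can beat every local method \citep{montanari,eam}.

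This paper shows that the concave signed $\beta$-model has no such gap, on any design. The proof sorts the uncertainty that remains after the local data have been seen. We take an exact posterior sample and replace each coordinate by its local $s$-quantile, with the same $s$ at all nodes. On average over $s$, this loses no entropy and, by concavity, almost no likelihood. The sorted configurations are therefore close to posterior samples, so their expected average statuses are close to the prior mean. Since they are also ordered in $s$, they must nearly coincide. Hence the local data had left little undetermined.

{\bf Contribution.} The main result, Theorem~\ref{thm:local}, couples the full posterior with a locally generated configuration. It covers supermodular Lipschitz log-likelihoods with independent priors, and some dependent priors. Its error bound is explicit, involves the graph only through a weighted average degree, and tolerates any side information of $o(n)$ nats. For the concave signed $\beta$-model we draw three consequences. With known priors, the local estimate approaches the Bayes risk, and for bounded mean square degree it also approaches the risk of an oracle that knows all distant statuses. With bounded fixed statuses under random assignment, it can be made adaptive under mild degree conditions. With a common prior for the in-statuses, it gives nearly optimal multiple comparisons. We also show that a monotone link alone is not enough.

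{\bf Related works.} Nodewise efficiency results for $\beta$-models and for the Bradley--Terry model, such as \cite{ylz}, \cite{zw} and \cite{gsz}, need diverging degrees. At bounded degree, the closest work is \cite{eam}. It proves that local posteriors are optimal for general edge laws on amenable graphs, such as grids, once a small fraction of the labels is revealed. It also shows that this fails on random regular graphs. \cite{yp} prove optimality of local algorithms for the symmetric two-community model with side information, on locally tree-like graphs. \cite{fwy} study local posteriors for planted matchings. For ranking, \cite{cm} derive belief propagation by the cavity method and test it numerically. We restrict the edge law instead of the graph, and we need no revealed labels.

Several ingredients of the proof have precedents. Sorting at a common level is the basis of convex relaxations of submodular problems \citep{lovasz,bach}, and \cite{csoka} showed that maximum flows can be approximated locally. \cite{ruozzi} compares partition functions through sorted configurations. \cite{grst} control the entropies of a maximum and a minimum under a sequential coupling. Our use of covariance inequalities follows \cite{newman} and \cite{chatterjee}.

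{\bf Organization of the paper.} Section 2 describes the models and the local estimate. Section 3 states the locality theorem and the efficiency results, Section 4 treats node comparisons, and Section 5 lists limitations. All proofs are in the Appendix.

We write $\LL(\cdot\mid\cdot)$ for a conditional law, $\KL$ for relative entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. A law on $\R$ is identified with its distribution function. All random elements take values in standard Borel spaces.

\section{Proposed method}

Let $\DD\subseteq[n]^2$ be a known set of ordered pairs, called the design. For every $(i,j)\in\DD$ we observe $y_{ij}\in\{-1,0,1\}$. In a citation network, for example, $\DD$ may be the set of citations, each marked as critical, neutral or supportive. We view $\DD$ as a bipartite graph with $n$ senders and $n$ receivers, and we measure degrees and distances in this graph. Its average degree is $d=|\DD|/n$.

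\subsection{Signed $\beta$-model}

Given the out-statuses $\alpha_i$ and the in-statuses $\beta_j$, the outcomes are independent and follow the law of \cite{zw}. With $z=\alpha_i+\beta_j$ and a known $\kappa_i\in[0,1]$, it is
\begin{equation}\label{eq:model}
p(1\mid z)=\frac{e^{z}(e^z+1-\kappa_i)}{(1+e^z)^2},\quad
p(0\mid z)=\frac{(1+\kappa_i)e^z+1-\kappa_i}{(1+e^z)^2},\quad
p(-1\mid z)=\frac{\kappa_i}{(1+e^z)^2}.
\end{equation}
That paper regards the log-likelihood as non-concave whenever $\kappa_i>0$. In fact concavity persists over a substantial range.

\begin{proposition}\label{prop:concave}
For every outcome $y$ of positive probability, $z\mapsto\log p(y\mid z)$ is $2$-Lipschitz. These functions are all concave on $\R$ if and only if $\kappa_i\le 1/3$ or $\kappa_i=1$.
\end{proposition}

We call the model \emph{concave} if $\kappa_i\le1/3$ for all $i$. This range contains every value simulated by \cite{zw}. The choice $\kappa_i=0$ gives the directed $\beta$-model, or Rasch model.

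\subsection{Attractive models}

Our main theorem needs only the following structure. Let $x=(x_1,\dots,x_N)$ be a random vector in a product of closed intervals. Let $Y=(Y_e)$ be a finite family of observations, where $Y_e$ is attached to a nonempty set $\partial e\subseteq[N]$. Two vertices are adjacent if they lie in a common set $\partial e$. Write $B_k(v)$ for the ball of radius $k$ about $v$, and $Y_{v,k}=(Y_e:\partial e\subseteq B_k(v))$ for the data in it.

A function $f$ is supermodular if $f(a\vee b)+f(a\wedge b)\ge f(a)+f(b)$. We call the model \emph{attractive} if it satisfies three conditions.

\begin{itemize}
\item[(C1)] For a product probability measure $\omega=\otimes_v\omega_v$ with finite first moments, the law of $x$ given $Y$ is
$$
\mu_Y(dx)=Z(Y)^{-1}\exp\Big\{\sum_e\ell_e(x_{\partial e};Y_e)\Big\}\,\omega(dx),
$$
and every $\ell_e(\cdot\,;y)$ is supermodular.

\item[(C2)] Every $\ell_e(\cdot\,;y)$ is $\lambda_e(y)$-Lipschitz in each coordinate, with $\E\lambda_e(Y_e)^2<\infty$. The law $F_v$ of $x_v$ satisfies $\tau_v=\int\{F_v(t)(1-F_v(t))\}^{1/2}dt<\infty$.

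\item[(C3)] For all nondecreasing $g_v:\R\to[0,1]$ and all $t\in\R$,
$$
\E\exp\Big[t\sum_v\{g_v(x_v)-\E g_v(x_v)\}\Big]\le\exp(c_0Nt^2/8).
$$
\end{itemize}
The only feature of the graph that enters our bound is the weighted average degree
$$
\Lambda=\frac1N\sum_e\{\E\lambda_e(Y_e)^2\}^{1/2}\sum_{v\in\partial e}\tau_v .
$$

A finite moment of order greater than two implies $\tau_v<\infty$, and $|x_v|\le K$ implies $\tau_v\le K$. By Hoeffding's lemma, (C3) holds with $c_0=1$ for independent coordinates, and with $c_0=b$ for independent blocks of size at most $b$. A term $\ell_e$ with constant $Y_e$ represents dependence in the prior.

For the concave signed $\beta$-model with independent statuses, take $N=2n$ and
$$
x=(\alpha_1,\dots,\alpha_n,-\beta_1,\dots,-\beta_n),
$$
and let $\omega$ be the prior. A concave function of $x_i-x_{n+j}$ is supermodular. The model is therefore attractive, with
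\begin{equation}\label{eq:Lambda}
c_0=1,\qquad \Lambda\le2d\tau,\qquad\text{where }\tau=\max_v\tau_v .
\end{equation}
The priors may differ between nodes and may depend on $\DD$. The same reasoning covers the Bradley--Terry model and, for bounded statuses, the Thurstone model and Gaussian or Poisson two-way layouts. The Plackett--Luce model is covered because $-\log\sum_ve^{x_v}$ has nonnegative mixed partial derivatives.

\subsection{Local estimation}\label{subsec:est}

Return to the signed model with independent statuses. Fix a radius $k\ge1$ and a degree cap $\Delta\le\infty$. Remove from $\DD$ every pair with an endpoint of degree greater than $\Delta$, and let $n\eta(\Delta)$ be the number of pairs removed. The \emph{local posterior} $b_v$ is the law of $x_v$ given the outcomes in the ball $B_k(v)$ of the remaining graph. It is the $v$-th marginal of the law proportional to
$$
\prod_{(i,j)\text{ in the ball}}p(y_{ij}\mid\alpha_i+\beta_j)\prod_{w\in B_k(v)}F_w(dx_w).
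$$
For fixed $k$ and finite $\Delta$, the dimension of this integral is bounded independently of $n$. If the ball is a tree, $k$ rounds of belief propagation compute it.

When the priors are unknown, we estimate them from signed degrees. Suppose that all $\kappa_i$ equal $\kappa$ and that the statuses lie in $[-K,K]$. The mean outcome is $m(z)=(e^z-\kappa)/(1+e^z)$. Let $\PP$ be the set of pairs $\pi=(\pi_1,\pi_2)$ of laws on $[-K,K]$ in which $\pi_2$ has mean zero. Define
$$
A_{1,\pi}(a)=\int m(a+b)\,\pi_2(db),\qquad A_{2,\pi}(b)=\int m(a+b)\,\pi_1(da),
$$
and let $\Psi_l(\pi)$ be the image of $\pi_l$ under $A_{l,\pi}$, for $l=1,2$.

Let $h_n$ be the largest $h$ such that at least $h$ senders and at least $h$ receivers have degree at least $h$. For each sender of degree at least $h_n$, compute its average outcome, and let $\check\Psi_1$ be the empirical law of these averages. Define $\check\Psi_2$ from the receivers in the same way. For finite sets $\PP_n$ that become dense in $\PP$, let $\check\pi$ minimize
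$$
\sum_{l=1}^2\int|\Psi_l(\pi)(t)-\check\Psi_l(t)|\,dt\qquad\text{over }\pi\in\PP_n .
$$
This is a version, for distributions, of the estimating equations of \cite{zw}. The final estimate $\widehat\theta$ of $\theta=(\alpha,\beta)$ consists of the local posterior means under $\check\pi$.

\section{Asymptotic theory}

We begin with the general result. It allows a competitor to see side information $W$ that the local method does not see.

\begin{theorem}\label{thm:local}
Suppose (C1)--(C3) hold. Let $W$ be any random element jointly distributed with $(x,Y)$, let $k\ge1$, and put
$$
\varepsilon=\left\{\frac{2c_0}{3}\left(\frac{\Lambda}{k}+\frac{I(x;W\mid Y)}{N}\right)\right\}^{1/2}.
$$
Let $U_1,\dots,U_N$ be independent uniform variables on $(0,1)$, independent of $(x,Y,W)$. There are random vectors $X$ and $\widehat X$ such that $\LL(X\mid Y,W)=\LL(x\mid Y,W)$, each $\widehat X_v$ is a function of $Y_{v,k}$ and $(U_w)_{w\in B_k(v)}$ only, and
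\begin{equation}\label{eq:couple}
\frac1N\sum_{v}\E\big|g_v(X_v)-g_v(\widehat X_v)\big|\le\varepsilon
\end{equation}
for all monotone $g_v:\R\to[0,1]$. Moreover, the differences $\xi_v=\E[g_v(x_v)\mid Y,W]-\E[g_v(x_v)\mid Y_{v,k}]$ satisfy
\begin{equation}\label{eq:marg}
\frac1N\sum_v\E\xi_v^2\le\varepsilon,\qquad\frac1N\sum_v\E|\xi_v|\le2\varepsilon .
\end{equation}
\end{theorem}

The quantity $\E\xi_v^2$ is exactly the excess risk of the local posterior mean. The function $g_v$ may be a rescaled bounded status, the percentile $F_v$, or the indicator of a half-line. Inequality \eqref{eq:couple} says more than \eqref{eq:marg}, since it approximates the joint posterior. For fixed $c_0$ and no side information, a radius of order $\Lambda/\varepsilon^2$ suffices, whatever the size and shape of the graph.

For the signed model, define
$$
\varepsilon_{k,\Delta}=\Big\{\frac{4d\tau}{3k}+\eta(\Delta)\Big\}^{1/2}.
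$$
Fix monotone functions $g_v:\R\to[0,1]$, and consider the risk $N^{-1}\sum_v\E\{\widehat g_v-g_v(x_v)\}^2$. Let $R_{\rm loc}$ be its value when $\widehat g_v$ is the mean of $g_v$ under $b_v$, and let $R_{\rm Bayes}$ be its minimum over all estimates. Let $R_{\rm or}$ be its minimum when $\widehat g_v$ may use all outcomes together with the true statuses at distance at least $k$ from $v$.

\begin{theorem}\label{thm:eff}
Consider the concave signed $\beta$-model on any design, with independent statuses, known priors and $\tau<\infty$. Let $d_2$ be the root mean square degree. Then
$$
0\le R_{\rm loc}-R_{\rm Bayes}\le\varepsilon_{k,\Delta},\qquad 0\le R_{\rm Bayes}-R_{\rm or}\le\frac{\tau d_2}{2k}.
$$
\end{theorem}

In dense networks, \cite{zw} found that two nodes can be compared as accurately as if all other statuses were known. Theorem~\ref{thm:eff} is the sparse counterpart. The statuses of close neighbors may be valuable, but all distant statuses together are worth little.

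We next remove the priors. Let $\Theta_n$ consist of the pairs of lists $\theta=(\alpha,\beta)\in[-K,K]^{2n}$ with $\sum_j\beta_j=0$. Assign the two lists to the senders and to the receivers by independent uniform permutations. Let $R_n(\theta)$ be the mean squared error per coordinate of $\widehat\theta$ for the assigned statuses. Let $R_n^*(\theta)$ be the smallest such error among estimates that know both lists but not the permutations. This is the permutation benchmark of compound decision theory \citep{robbins,gr}.

\begin{theorem}\label{thm:fixed}
Suppose that all $\kappa_i$ equal a known $\kappa\le1/3$ and that $K$ is known. Consider any sequence of designs with bounded average degree and $h_n\to\infty$. For fixed $k$ and finite $\Delta$, and with $\tau=K$,
$$
\sup_{\theta\in\Theta_n}\{R_n(\theta)-R_n^*(\theta)\}\le4K^2\varepsilon_{k,\Delta}+o(1).
$$
\end{theorem}

If the degrees are uniformly integrable, then $\sup_n\eta(\Delta)\to0$ as $\Delta\to\infty$. The regret then tends to zero when $k$ and $\Delta$ grow slowly enough. These conditions hold in probability when each pair enters $\DD$ independently with probability $c/n$, for any fixed $c>0$.

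For that random design, the result has a direct frequentist reading. If an estimate is equivariant under separate relabelings of senders and receivers, its risk at a fixed $\theta$ equals its risk under random assignment. So $\widehat\theta$ is asymptotically at least as accurate as every such estimate, including ridge-penalized maximum likelihood with the best penalty for that $\theta$.

The informal theory of status says only that higher status makes positive edges more likely. This alone does not give locality, as the following adaptation of an example of \cite{montanari} shows.

\begin{proposition}\label{prop:gap}
There are a smooth nondecreasing $f:\R\to[1/2,3/4]$ and constants $p,d>0$ with the following property. Let $\Pr(y_{ij}=1)=1-\Pr(y_{ij}=-1)=f(\alpha_i+\beta_j)$, let the statuses be independent Bernoulli$(p)$ variables, and let each pair enter $\DD$ independently with probability $d/n$. For every fixed $k$ and all large $n$, the mean squared error of the radius-$k$ posterior mean exceeds the Bayes risk by at least $p/2$.
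\end{proposition}

\section{Inference for node ranking}

We compare in-statuses; out-statuses are handled in the same way. Probabilities in this section include the randomness of the statuses.

\subsection{Pairwise comparison}

The claim $\beta_i>\beta_j$ is wrong with posterior probability $p_{ij}=\Pr(\beta_i\le\beta_j\mid Y)$. Let $\widehat p_{ij}$ be the probability of the same event when $\beta_i$ and $\beta_j$ are drawn independently from their local posteriors.

\begin{theorem}\label{thm:pair}
Under the conditions of Theorem~\ref{thm:eff}, suppose that the in-statuses have a common prior, possibly with atoms. For an absolute constant $C$,
$$
\frac1{n(n-1)}\sum_{i\ne j}\E|\widehat p_{ij}-p_{ij}|\le\delta:=C\big(\varepsilon_{k,\Delta}^{1/2}+n^{-1/3}\big).
$$
\end{theorem}

In particular, $1+\sum_{j\neq i}\widehat p_{ij}$ approximates the posterior mean rank of node $i$ with average error at most $\delta n$.

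\subsection{Multiple comparison}

We use the usual rule for posterior error probabilities \citep[see][]{sc}. Fix a level $\gamma$ and a small number $\rho$, with $0<\rho<\gamma<1$. Sort the $\widehat p_{ij}$ in increasing order, and let $\RR$ be the longest initial segment whose average is at most $\gamma$. If $|\RR|<\rho n(n-1)$, replace $\RR$ by the empty set. Declare $\beta_i>\beta_j$ for all $(i,j)\in\RR$.

Write $\FDR$ for the expected proportion of wrong declarations, with $0/0=0$. Write $\TD(\RR)$ for the expected number of correct ones.

\begin{theorem}\label{thm:fdr}
Under the conditions of Theorem~\ref{thm:pair}, $\FDR\le\gamma+\delta/\rho$. If $\RR'$ is any procedure based on $Y$ whose false discovery rate conditional on $Y$ is at most $\gamma-\rho$, then
$$
\TD(\RR)\ge\TD(\RR')-(\rho+\delta/\rho)\,n(n-1).
$$
\end{theorem}

For small $\delta$, the choice $\rho=\delta^{1/2}$ makes both errors of order $\delta^{1/2}$. The competitor $\RR'$ may use the whole network and unlimited computation.

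\section{Conclusion}

In an attractive model with bounded $\Lambda$ and $c_0$, the information about a typical node lies within bounded distance of it, on every graph. For the concave signed $\beta$-model, this gives efficient estimation and ranking in the regime where most statuses cannot be estimated consistently.

The results have several limits. The guarantees are averages over nodes or pairs, and we do not claim that the rate in $k$ is sharp. The design must be known, so a neutral outcome must be distinguishable from an unobserved pair. On graphs with many short cycles, the cost per node is independent of $n$ but may be doubly exponential in $k$. Finally, Theorem~\ref{thm:local} does not cover $1/3<\kappa_i<1$ in general, or priors under which $\alpha_i$ and $\beta_i$ are positively dependent. Proposition~\ref{prop:gap} shows that an extension to larger $\kappa_i$ must use more than monotonicity of the link.

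\appendix

\section*{Appendix A: notations and necessary lemmas}

For a law $F$ on $\R$, let $F^{-1}(s)=\inf\{t:F(t)\ge s\}$. Then $F^{-1}(s)\le t$ if and only if $s\le F(t)$, and
\begin{equation}\label{eq:w1}
\int_0^1|F^{-1}(s)-G^{-1}(s)|\,ds=\int_\R|F(t)-G(t)|\,dt .
\end{equation}
Minkowski's inequality, applied to $x_v-\E x_v=\int\{F_v(t)-1_{\{x_v\le t\}}\}dt$, gives $\var(x_v)\le\tau_v^2$.

We use the chain rule, the convexity and the variational formula for relative entropy, and the following two classical inequalities.

\begin{itemize}
\item[(R)] \emph{Rearrangement} \citep{lorentz,tchen}. Let $f$ be supermodular and Lipschitz on a product of intervals. If a random vector $T$ in that product has integrable coordinates with laws $H_1,\dots,H_r$, then
$$
\E f(T)\le\int_0^1f\big(H_1^{-1}(s),\dots,H_r^{-1}(s)\big)\,ds .
$$
\item[(A)] \emph{Association} \citep{fkg,kr}. Suppose that a law on a product of intervals has density $e^{f}$ with respect to a product measure, with $f$ supermodular. Then any two nondecreasing square-integrable functions have nonnegative covariance.
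\end{itemize}

We now construct the objects used in the proof of Theorem~\ref{thm:local}. By changing $Z(Y)$, we may assume that every $\ell_e(\cdot\,;y)$ vanishes at one fixed point. We suppress $Y$ and write $\ell=\sum_e\ell_e$. By (C2) and the Cauchy--Schwarz inequality, $\E|\ell(x)|<\infty$. Jensen's inequality and $\KL(\mu_Y\|\omega)\ge0$ give $\int\ell\,d\omega\le\log Z(Y)\le\int\ell\,d\mu_Y$, so $\log Z(Y)$ is integrable.

\emph{The exact sample.} For $v=1,\dots,N$ in turn, set
$$
G_v=\LL(x_v\mid Y,W,x_1=X_1,\dots,x_{v-1}=X_{v-1}),\qquad X_v=G_v^{-1}(U_v).
$$
Then $(X,Y,W)$ has the law of $(x,Y,W)$. The random law $G_v$ is a function of $(Y,W,U_{<v})$, where $U_{<v}=(U_1,\dots,U_{v-1})$.

\emph{The local quantiles.} Let $\AAA_j(v)$ be the $\sigma$-field generated by $Y_{v,j}$ and $(U_w)_{w\in B_j(v)}$. For $s\in(0,1)$, define
$$
\nu_{v,j}=\LL(X_v\mid\AAA_j(v)),\qquad\nu_v=\frac1k\sum_{j=1}^k\nu_{v,j},\qquad X_v^s=\nu_v^{-1}(s),\qquad\widehat X_v=\nu_{v,k}^{-1}(1/2).
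$$
The vector $X^s$ is nondecreasing in $s$. If $s$ is drawn uniformly and independently, then $X_v^s$ has law $\E\nu_v=F_v$. Hence $\int_0^1\E|\ell(X^s)|\,ds<\infty$.

The first two lemmas say that sorting loses little likelihood and no entropy. The third is used for Theorem~\ref{thm:fixed}. They are proved in Appendix C.

\begin{lemma}\label{lem:energy}
Under (C1) and (C2),
$$
\int_0^1\E\,\ell(X^s)\,ds\ge\E\,\ell(X)-\frac{N\Lambda}{k}.
$$
\end{lemma}

\begin{lemma}\label{lem:entropy}
For the vectors constructed above,
$$
\int_0^1\E\,\KL\big(\LL(X^s\mid Y)\,\|\,\omega\big)\,ds\le\E\,\KL\big(\LL(X\mid Y,W)\,\|\,\omega\big).
$$
\end{lemma}

\begin{lemma}\label{lem:ident}
The map $\Psi=(\Psi_1,\Psi_2)$ is weakly continuous and injective on the compact set $\PP$.
\end{lemma}

\section*{Appendix B: main proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:concave}]
Let $\sigma(z)=e^z/(1+e^z)$, and write $\kappa=\kappa_i$. The numerators in \eqref{eq:model} are polynomials in $e^z$ of degree at most two with nonnegative coefficients. Their logarithmic derivatives lie in $[0,2]$, and so does that of the denominator. This proves the Lipschitz bound.

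For $y=-1$, and for every $y$ when $\kappa=1$, the log-probability is an affine function minus $2\log(1+e^z)$. It is therefore concave. In the remaining cases its second derivative is $\sigma'(z+a)-2\sigma'(z)$, where $e^a=1/(1-\kappa)$ for $y=1$ and $e^a=(1+\kappa)/(1-\kappa)$ for $y=0$. Since $a\ge0$,
$$
\sup_z\frac{\sigma'(z+a)}{\sigma'(z)}=\sup_z\frac{e^a(1+e^z)^2}{(1+e^{z+a})^2}=e^a .
$$
Concavity is thus equivalent to $e^a\le2$. This holds for both outcomes exactly when $\kappa\le1/3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:local}]
We may assume that $I=I(x;W\mid Y)$ is finite. Replacing $g_v$ by $1-g_v$ where needed, we may also assume that every $g_v$ is nondecreasing. The vectors $X$ and $\widehat X$ of Appendix A have the required law and measurability.

\emph{Step 1: the sorted configurations are close to the posterior.} For any law $Q$ with finite first moments, (C1) gives
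$$
\KL(Q\|\mu_Y)=\KL(Q\|\omega)-\int\ell\,dQ+\log Z(Y).
$$
Apply this to $Q=\LL(X^s\mid Y)$ and to $Q=\LL(X\mid Y,W)$. For the second choice, the expectation of the left side is $I$. Lemmas~\ref{lem:energy} and \ref{lem:entropy} therefore yield
\begin{equation}\label{eq:close}
\int_0^1\E\,\KL\big(\LL(X^s\mid Y)\,\|\,\mu_Y\big)\,ds\le I+\frac{N\Lambda}{k}.
\end{equation}

\emph{Step 2: their averages are fixed by the prior.} Let $D(s)=\KL(\LL(X^s)\|\LL(x))$. Since $\E\mu_Y=\LL(x)$, joint convexity shows that $D(s)$ is at most the integrand in \eqref{eq:close}. Put
$$
a(s)=\sum_v\{\E g_v(X_v^s)-\E g_v(x_v)\}.
$$
The variational formula and (C3) give $ta(s)\le D(s)+c_0Nt^2/8$ for all real $t$. Hence $a(s)^2\le c_0ND(s)/2$, and
\begin{equation}\label{eq:a}
\int_0^1a(s)^2\,ds\le\frac{c_0N}{2}\Big(I+\frac{N\Lambda}{k}\Big)=\frac34N^2\varepsilon^2 .
\end{equation}

\emph{Step 3: they nearly coincide.} For a law $\nu$ on $\R$, define
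$$
\Gamma_v(\nu)=\iint|g_v(z)-g_v(z')|\,\nu(dz)\nu(dz')=2\int_0^1\nu(g_v>t)\{1-\nu(g_v>t)\}\,dt .
$$
Since $g_v(X_v^s)$ is nondecreasing in $s$, we have $\Gamma_v(\nu_v)=2\int_0^1(2s-1)g_v(X_v^s)\,ds$. The function $2s-1$ has integral zero and squared integral $1/3$. By the Cauchy--Schwarz inequality and \eqref{eq:a},
$$
\sum_v\E\,\Gamma_v(\nu_v)=2\int_0^1(2s-1)a(s)\,ds\le N\varepsilon .
$$

The second formula for $\Gamma_v$ shows that it is concave. Since $\nu_{v,j}=\E[\nu_{v,k}\mid\AAA_j(v)]$ for $j\le k$, Jensen's inequality gives
$$
\E\,\Gamma_v(\nu_{v,k})\le\frac1k\sum_{j=1}^k\E\,\Gamma_v(\nu_{v,j})\le\E\,\Gamma_v(\nu_v).
$$
Finally, $g_v(\widehat X_v)$ is a median of $g_v$ under $\nu_{v,k}$, so it minimizes the mean absolute deviation. Therefore
$$
e_v:=\E|g_v(X_v)-g_v(\widehat X_v)|\le\E\,\Gamma_v(\nu_{v,k}).
$$
Summing over $v$ proves \eqref{eq:couple}.

\emph{Step 4: posterior means.} Let $P_v=\E[g_v(X_v)\mid Y,W]$ and $P_v'=\E[g_v(\widehat X_v)\mid Y,W]$. Both lie in $[0,1]$, and $\E|P_v-P_v'|\le e_v$. Since $U$ is independent of $(Y,W)$, the variable $P_v'$ is a function of $Y_{v,k}$. Now $\xi_v=P_v-\E[P_v\mid Y_{v,k}]$. Conditional expectation is an $L^2$ projection and an $L^1$ contraction, so
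$$
\E\xi_v^2\le\E(P_v-P_v')^2\le e_v,\qquad\E|\xi_v|\le2\E|P_v-P_v'|\le2e_v .
$$
This proves \eqref{eq:marg}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:eff}]
Both differences are nonnegative because the information sets are nested. Apply Theorem~\ref{thm:local} to the capped design, with $W$ equal to the removed outcomes. The conditional mutual information is at most the entropy of $W$, which is at most $n\eta(\Delta)\log3$. By \eqref{eq:Lambda}, $\varepsilon\le\varepsilon_{k,\Delta}$. The first bound follows from \eqref{eq:marg}.

For the second bound, work on the full design, take the $g_u$ nondecreasing, and let $\deg(v)$ be the degree of $v$. For $j\ge1$, let $O_{u,j}$ be the conditional mean of $g_u(x_u)$ given $Y$ and all statuses at distance at least $j$ from $u$. It depends on those statuses only through the sphere $S_j(u)$ of radius $j$.

Changing one such $x_v$ by $h$ multiplies the unnormalized conditional density of the interior statuses by $e^{\phi}$, where $|\phi|\le2\deg(v)|h|$. Along the tilts $e^{t\phi}$, $0\le t\le1$, the derivative of the mean of $g_u$ is $\cov(g_u,\phi)$. Its absolute value is at most $\deg(v)|h|$. Hence $\sum_{v\in S_j(u)}\deg(v)x_v-O_{u,j}$ is nondecreasing in $x$. By (A),
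$$
\var(O_{u,j}\mid Y)=\cov(g_u(x_u),O_{u,j}\mid Y)\le\sum_{v\in S_j(u)}\deg(v)\,\cov(g_u(x_u),x_v\mid Y).
$$

The left side is nonincreasing in $j$. The spheres are disjoint, and $\cov(g_u(x_u),x_v\mid Y)\ge0$ for every $v$ by (A). Summing over $j\le k$ and over $u$, we get
$$
k\sum_u\E\,\var(O_{u,k}\mid Y)\le\E\,\cov\Big(\sum_ug_u(x_u),\sum_v\deg(v)x_v\,\Big|\,Y\Big)\le\Big(\frac N4\Big)^{1/2}\big(N\tau^2d_2^2\big)^{1/2}.
$$
The last step uses the Cauchy--Schwarz inequality, the law of total variance and the independence of the statuses. The left side equals $kN(R_{\rm Bayes}-R_{\rm or})$, which proves the second bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
By compactness, it suffices to prove the bound along any sequence $\theta_n\in\Theta_n$ whose two empirical laws converge to some $\pi\in\PP$.

\emph{Step 1: a coupling.} Draw independent statuses $\theta'=(\alpha',\beta')$ with $\alpha_i'\sim\pi_1$ and $\beta_j'\sim\pi_2$. Arrange each list of $\theta_n$ in the same order as the corresponding part of $\theta'$, breaking ties at random, and call the result $\theta^\circ$. This is an assignment by independent uniform permutations. By exchangeability and \eqref{eq:w1},
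$$
\max_v\E|\theta^\circ_v-\theta'_v|\to0 .
$$
Generate $Y$ from $\theta^\circ$ and $Y'$ from $\theta'$, using maximal couplings independently across pairs. The probabilities in \eqref{eq:model} are Lipschitz in $z$, so
\begin{equation}\label{eq:agree}
\max_{(i,j)\in\DD}\Pr(y_{ij}\ne y_{ij}')\to0 .
\end{equation}

\emph{Step 2: consistency of $\check\pi$.} Consider a sender $i$ of degree at least $h_n$. Given $\alpha_i'$, its outcomes $y'_{ij}$ are independent with mean $A_{1,\pi}(\alpha_i')$. Their average has mean squared deviation at most $1/h_n$ from this value. By \eqref{eq:agree}, the average of the $y_{ij}$ differs from that of the $y'_{ij}$ by $o(1)$ in mean, uniformly in $i$.

There are at least $h_n$ such senders, and their statuses $\alpha_i'$ are independent. So $\check\Psi_1\to\Psi_1(\pi)$ in probability, and likewise $\check\Psi_2\to\Psi_2(\pi)$. Since $\PP_n$ becomes dense and $\Psi$ is continuous, $\Psi(\check\pi)\to\Psi(\pi)$ in probability. By Lemma~\ref{lem:ident}, $\Psi$ has a continuous inverse on its range. Thus $\check\pi\to\pi$ in probability.

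\emph{Step 3: the risk of $\widehat\theta$.} Let $R_n'$ be the mean squared error, for $\theta'$, of the local posterior means computed from $Y'$ and $\pi$. For fixed $k$ and $\Delta$, there are finitely many rooted balls marked with outcomes. For each of them, the posterior mean is a weakly continuous function of the priors. By \eqref{eq:agree}, $Y$ and $Y'$ agree on a given ball with probability tending to one, uniformly over balls. All statuses and estimates are bounded, so $R_n(\theta_n)=R_n'+o(1)$.

\emph{Step 4: the risk of the oracle.} Let $Y''$ be the restriction of $Y'$ to the capped design. Apply Theorem~\ref{thm:local} to $(\theta',Y'')$, with the real data as side information, $W=Y$. By Fano's inequality and \eqref{eq:agree}, each retained outcome $y_{ij}$ has conditional entropy $o(1)$ given $y_{ij}'$. Each removed outcome has entropy at most $\log3$. Since $|\DD|=O(n)$,
$$
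I(\theta';Y\mid Y'')\le n\eta(\Delta)\log3+o(n).
$$
Use \eqref{eq:marg} with $g_v(z)=(z+K)/(2K)$ on $[-K,K]$. It shows that every function of $Y$ has mean squared error for $\theta'$ at least $R_n'-4K^2\varepsilon_{k,\Delta}-o(1)$.

The oracle estimate $\E[\theta^\circ\mid Y]$ is such a function, because the lists are deterministic. It is bounded, so its errors for $\theta^\circ$ and for $\theta'$ differ by $o(1)$. Hence $R_n^*(\theta_n)\ge R_n'-4K^2\varepsilon_{k,\Delta}-o(1)$. Together with Step 3, this proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gap}]
Choose $f$ with $f(0)=f(1)=1/2$ and $f(2)=3/4$. An observed outcome then has mean $\alpha_i\beta_j/2$. Let $p\le1/10$ be small, and set $d=p^{-2}$.

The ball of radius $k$ converges in law to a Poisson$(d)$ branching tree of depth $k$. On this tree, let $L_k$ be the likelihood ratio of root status $1$ against root status $0$, and write $\E_1$ and $\E_0$ for the corresponding expectations. Let $q_k$ be the posterior mean of the root, and put $V_k=\E_0L_k^2=\E_1L_k$. Since $q_k\le pL_k/(1-p)$,
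$$
\E q_k^2=p\,\E_1q_k\le\frac{p^2V_k}{1-p}.
$$
Each child contributes to $L_{k+1}$ a factor $1+yq/2$, where $q$ is the child's posterior mean given its own subtree. When the root status is $0$, the sign $y$ is fair and independent of that subtree. Therefore
$$
V_{k+1}=\exp(d\,\E q_k^2/4)\le\exp(V_k/3).
$$
As $V_0=1$ and $e^{2/3}<2$, we get $V_k\le2$ for all $k$. The limiting local risk is thus $p-\E q_k^2\ge p-3p^2$.

For the global estimate, set $y_{ij}=0$ outside $\DD$. Choose sets $S$ and $T$ of size $\lfloor pn\rfloor$ that maximize $\sum_{S\times T}y_{ij}$. Let $S^*$ and $T^*$ be the senders and receivers of status $1$; each has size $pn+o(n)$ with high probability.

Given the statuses, the sum for fixed $S$ and $T$ has independent bounded terms. Its mean is $d|S\cap S^*||T\cap T^*|/(2n)$, and its variance is at most $n$. By Bernstein's inequality, it deviates from its mean by more than $n/200$ with probability at most $2e^{-cn}$, for an absolute constant $c>0$. There are at most $\exp\{2np\log(e/p)\}$ choices of $(S,T)$. So for small $p$, with high probability, no such deviation occurs.

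The largest mean is $\{1/2-o(1)\}n$, so the maximizer has mean at least $\{0.49-o(1)\}n$. It follows that $|S\cap S^*|$ and $|T\cap T^*|$ are both at least $0.97pn$. The indicators of $S$ and $T$ then have risk at most $0.06p+o(1)$. Since $p-3p^2-0.06p>p/2$, the proposition follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pair}]
Let $F$ be the common prior and $r$ a positive integer. The points $F^{-1}(l/r)$, $1\le l<r$, split $\R$ into ordered cells: these points themselves and the complementary open intervals. Each open cell has prior mass at most $1/r$. The cells are separated by a family $\mathcal H$ of at most $2r$ upper half-lines.

Consider the pair of cells containing $(\beta_i,\beta_j)$. Let $T_{ij}$ be the total variation distance between its posterior law and its law under the product of the local posteriors. The cells determine whether $\beta_i\le\beta_j$, except when both statuses lie in one open cell. If this exception has posterior probability $w_{ij}$, its probability under the product is at most $w_{ij}+T_{ij}$. Hence
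$$
|\widehat p_{ij}-p_{ij}|\le w_{ij}+2T_{ij},\qquad\E w_{ij}\le1/r .
$$

Write $b_j(H)$ for the local posterior probability that $\beta_j\in H$. Each cell indicator is a difference of two successive half-line indicators, counting $\R$ and the empty set as half-lines. Passing through the product of the true posterior marginals, we obtain
$$
T_{ij}\le2\sum_{H,H'\in\mathcal H}\big|\cov(1_H(\beta_i),1_{H'}(\beta_j)\mid Y)\big|+\sum_{l\in\{i,j\}}\sum_{H\in\mathcal H}\big|\Pr(\beta_l\in H\mid Y)-b_l(H)\big| .
$$
The covariances are nonnegative by (A), also when $i=j$. For fixed $H$ and $H'$, their expected sum over all $i$ and $j$ is at most $n/4$, by the Cauchy--Schwarz inequality and the law of total variance. For fixed $H$, inequality \eqref{eq:marg}, applied as in the proof of Theorem~\ref{thm:eff}, gives
$$
\frac1n\sum_l\E\big|\Pr(\beta_l\in H\mid Y)-b_l(H)\big|\le4\varepsilon_{k,\Delta}.
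$$

The average of $\E|\widehat p_{ij}-p_{ij}|$ is therefore at most
$$
\frac1r+\frac{4r^2}{n-1}+32r\varepsilon_{k,\Delta}.
$$
The claim is trivial if $\varepsilon_{k,\Delta}>1$. Otherwise take $r=\lceil\min(\varepsilon_{k,\Delta}^{-1/2},n^{1/3})\rceil$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fdr}]
Let $M=n(n-1)$ and $S=\sum_{i\ne j}|\widehat p_{ij}-p_{ij}|$, so that $\E S\le\delta M$. If $\RR$ is nonempty, its false discovery rate conditional on $Y$ is
$$
\frac1{|\RR|}\sum_{\RR}p_{ij}\le\gamma+\frac{S}{\rho M}.
$$
Taking expectations proves the first claim.

Given $Y$, the expected number of correct declarations of $\RR'$ is $\sum_{\RR'}(1-p_{ij})$. If $|\RR'|<\max(\rho M,S/\rho)$, this is at most $\rho M+S/\rho$.

Otherwise, the average of $\widehat p_{ij}$ over $\RR'$ is at most $\gamma$, and so is the average of the $|\RR'|$ smallest values. Since $|\RR'|\ge\rho M$, the set $\RR$ contains those smallest values. Hence $\sum_\RR(1-\widehat p_{ij})\ge\sum_{\RR'}(1-\widehat p_{ij})$, and so
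$$
\sum_\RR(1-p_{ij})\ge\sum_{\RR'}(1-p_{ij})-S .
$$
In both cases the conditional loss is at most $\rho M+S/\rho$. Taking expectations proves the second claim.
\end{proof}

\section*{Appendix C: proof of lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:energy}]
Fix $e$, and let $\AAA_j(e)$ be generated by the $\sigma$-fields $\AAA_j(u)$ with $u\in\partial e$. The vertices of $\partial e$ are mutually adjacent. So for each $v\in\partial e$,
\begin{equation}\label{eq:nest}
\AAA_1(v)\subseteq\AAA_1(e)\subseteq\AAA_2(v)\subseteq\AAA_2(e)\subseteq\cdots .
\end{equation}
Define $\nu^e=k^{-1}\sum_{j=1}^k\LL(X_{\partial e}\mid\AAA_j(e))$, with marginals $\nu^e_v$. Since $Y_e$ is $\AAA_1(e)$-measurable, $\E\,\ell_e(X)=\E\int\ell_e\,d\nu^e$. By (R), the Lipschitz condition and \eqref{eq:w1},
\begin{equation}\label{eq:sort}
\begin{aligned}
\int\ell_e\,d\nu^e&\le\int_0^1\ell_e\big(((\nu_v^e)^{-1}(s))_{v\in\partial e}\big)\,ds\\
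&\le\int_0^1\ell_e(X^s)\,ds+\lambda_e(Y_e)\sum_{v\in\partial e}\int_\R|\nu_v^e(t)-\nu_v(t)|\,dt .
\end{aligned}
\end{equation}

For fixed $t$,
$$
\nu_v^e(t)-\nu_v(t)=\frac1k\sum_{j=1}^k\big\{\Pr(X_v\le t\mid\AAA_j(e))-\Pr(X_v\le t\mid\AAA_j(v))\big\}.
$$
By \eqref{eq:nest}, the summands are distinct increments of one martingale. They are orthogonal, and their variances add up to at most $\var(1_{\{X_v\le t\}})$. Therefore
$$
\E\{\nu_v^e(t)-\nu_v(t)\}^2\le\frac{F_v(t)\{1-F_v(t)\}}{k^2}.
$$
By the Cauchy--Schwarz inequality, the last term of \eqref{eq:sort} has expectation at most
$$
k^{-1}\{\E\lambda_e(Y_e)^2\}^{1/2}\sum_{v\in\partial e}\tau_v .
$$
Summing over $e$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:entropy}]
We first show that $X^s$ is also generated one coordinate at a time. The law $G_v$ is a function of $(Y,W,U_{<v})$, and this triple is independent of $(U_v,\dots,U_N)$. So the conditional law of $G_v$ given $\AAA_j(v)$ can be chosen to depend only on $(Y,U_{<v})$. Let
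$$
M_v=\frac1k\sum_{j=1}^k\LL(G_v\mid\AAA_j(v)),
$$
which is a random probability measure on distribution functions.

The variable $U_v$ is $\AAA_j(v)$-measurable, and $X_v\le t$ if and only if $G_v(t)\ge U_v$. Hence, almost surely, $\nu_v(t)=M_v\{G:G(t)\ge U_v\}$ for all $t$. Define
$$
G_v^s(t)=\max\big\{c\in[0,1]:M_v\{G:G(t)\ge c\}\ge s\big\}.
$$
The maximum exists because the probability is left-continuous in $c$. Then
$$
X_v^s\le t\iff\nu_v(t)\ge s\iff U_v\le G_v^s(t).
$$
So $X_v^s$ is a function of $(Y,U_1,\dots,U_v)$, and its law given $(Y,U_{<v})$ is $G_v^s$. Its law given $(Y,X_1^s,\dots,X_{v-1}^s)$ is therefore a conditional average of $G_v^s$. The chain rule and convexity give
\begin{equation}\label{eq:chain}
\E\,\KL\big(\LL(X^s\mid Y)\,\|\,\omega\big)\le\sum_v\E\,\KL(G_v^s\|\omega_v).
\end{equation}

Now fix $M_v$. For each $t$, the function $s\mapsto G_v^s(t)$ is nonincreasing. Under Lebesgue measure it has the same law as $G(t)$ has under $M_v$. If $\varphi$ is convex and Lipschitz on $\R$, then $(a,b)\mapsto-\varphi(b-a)$ is supermodular. Applying (R) to the pair $(G(t),G(t'))$ gives, for every interval $J=(t,t']$, bounded or not,
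\begin{equation}\label{eq:cell}
\int_0^1\varphi\big(G_v^s(J)\big)\,ds\le\int\varphi\big(G(J)\big)\,M_v(dG).
\end{equation}

On $[0,1]$, the function $\varphi(z)=z\log\{z/\omega_v(J)\}$ is an increasing limit of convex Lipschitz functions. This is also true when $\omega_v(J)=0$, where $\varphi(0)=0$ and $\varphi(z)=\infty$ for $z>0$. So \eqref{eq:cell} holds for this $\varphi$.

Sum \eqref{eq:cell} over a finite partition of $\R$ into such intervals, and refine the partitions so that they generate the Borel sets. The discretized relative entropies are nonnegative and increase to the full ones. By monotone convergence,
$$
\int_0^1\KL(G_v^s\|\omega_v)\,ds\le\int\KL(G\|\omega_v)\,M_v(dG).
$$
The right side has expectation $\E\,\KL(G_v\|\omega_v)$. By the chain rule, these expectations sum over $v$ to $\E\,\KL(\LL(X\mid Y,W)\|\omega)$. Together with \eqref{eq:chain}, this proves the lemma.
\end{proof}

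\begin{proof}[\bf Proof of Lemma~\ref{lem:ident}]
The function $m$ is bounded and Lipschitz. So weak convergence of $\pi$ implies uniform convergence of $A_{1,\pi}$ and $A_{2,\pi}$, and $\Psi$ is continuous.

Suppose that $\Psi(\pi)=\Psi(\widetilde\pi)$. For $s,t\in(0,1)$, put $z(s,t)=\pi_1^{-1}(s)+\pi_2^{-1}(t)$, and define $\widetilde z$ likewise. Since $A_{1,\pi}$ is continuous and increasing, the quantile function of $\Psi_1(\pi)$ is $s\mapsto\int_0^1m(z(s,t))\,dt$. The analogous formula holds for $\Psi_2$. Thus $m(z)-m(\widetilde z)$ integrates to zero in each variable separately.

The difference $z-\widetilde z$ is a function of $s$ plus a function of $t$. Therefore
$$
\int_0^1\!\!\int_0^1\{m(z)-m(\widetilde z)\}(z-\widetilde z)\,ds\,dt=0 .
$$
As $m$ is strictly increasing, $z=\widetilde z$ almost everywhere. Both $\pi_2$ and $\widetilde\pi_2$ have mean zero, so integrating over $t$ gives $\pi_1=\widetilde\pi_1$. It follows that $\pi_2=\widetilde\pi_2$.
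\end{proof}

\end{document}
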